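\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TNB}{\mathrm{TNB}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Ac}{\mathcal{A}}
\allowdisplaybreaks

\title{Limit Types for the Frequency of Frequencies\\ of Size Dependent Gibbs Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which frequency of frequencies (FoF) distributions can be seen in a small fraction of a large population? We answer this question for populations that follow a Gibbs partition with arbitrary fixed weights, a class that contains every cluster structure generated by a completely random measure mixed Poisson process. Let the sample size be nondecreasing in the population size, let the sampling fraction vanish, and let the number of observed classes diverge. We prove that any limit in distribution of the empirical FoF distribution is nonrandom. If it gives positive mass to doubletons, then it is a truncated negative binomial law with some discount $a<1$, including the logarithmic and Sibuya laws, or a truncated Poisson law. The class size law of the generalized negative binomial process is therefore, with its boundary cases, the only nondegenerate limit. No regularity is assumed of the weights. Instead, a negative binomial limit forces them to obey a tilted power law on average. Every law in the list is attained, and the classification fails if the sample size may drop abruptly. For completely random measures with a fixed mass parameter, we show that a positive discount is impossible and find the exact domain of attraction for each negative discount.
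\end{abstract}

\section{Introduction}

Word counts, sequencing reads and survey records are often summarized by the number of classes seen once, twice, and so on. This frequency of frequencies (FoF) vector is usually computed from a small part of a finite population, and its shape changes with the sampling fraction. To describe such data, \citet{ZFW} introduced cluster structures, in which the random partition of a sample depends on the size of the population. Any completely random measure generates one. From this infinite dimensional class they selected the generalized negative binomial process (gNBP), whose class sizes have a truncated negative binomial (TNB) law. They found that it extrapolates FoF vectors well for very different kinds of data.

The gNBP has convenient formulas, but it is natural to ask whether anything else distinguishes it. Another L\'evy measure, or a prior on the mass parameter, might lead to quite different FoF distributions in large populations. The limit theorems in the literature do not settle this, because they begin by assuming that the weights of the model have a regular asymptotic form.

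We show that no different shapes arise. Consider any Gibbs partition whose weights do not depend on the population size $n$, and a sample taken without replacement whose size is nondecreasing in $n$ and is $o(n)$. Suppose that the number of observed classes diverges and that the empirical FoF distribution converges in law. Then the limit is nonrandom. Unless doubletons have limiting proportion zero, it is a TNB law or the truncated Poisson law on the boundary of that family. This is a classification of the same kind as the extremal types theorem: the existence of a limit determines its form. It also shows that a TNB limit requires a power law in the tilted weights, and that the gNBP extrapolation formula is then asymptotically exact for any fixed multiple of the sample size, whichever of these models generated the data.

The paper is arranged as follows. Section \ref{sec:pre} fixes notation. Section \ref{sec:limits} states the classification, its consequences and its converse, and discusses related work. Section \ref{sec:crm} finds domains of attraction for completely random measures. Section \ref{sec:ill} gives examples and Section \ref{sec:con} concludes. The proofs are in Appendices \ref{app:pre}--\ref{app:crm}.

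\subsection{Notation and preliminaries}\label{sec:pre}

\textbf{Frequency of frequencies.} A population is described by $N=(N_j)_{j\ge1}$, where $N_j$ is the number of classes of size $j$. It has $K=\sum_jN_j$ classes and $|N|=\sum_jjN_j$ individuals. From a population of size $n$ we take a uniform sample of size $m_n$ without replacement, and we write $q_n=m_n/n$. Let $M_i$ be the number of classes with exactly $i$ members in the sample, and let $L_n=\sum_{i\ge1}M_i$. The \emph{empirical FoF distribution} is
\[
\hat\pi_n=(M_i/L_n)_{i\ge1},
\]
a random element of $[0,1]^{\mathbb N}$ with the product topology. Its limits need not sum to one.

\medskip\noindent\textbf{Truncated negative binomial laws.} The law $\TNB(a,p)$ and the truncated Poisson law $\TP(\lambda)$ on $\{1,2,\ldots\}$ have probabilities proportional to
\[
\frac{\Gamma(i-a)}{i!}\,p^i\qquad\text{and}\qquad\frac{\lambda^i}{i!},
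\]
respectively. Here $\lambda>0$. The pair $(a,p)$ is \emph{admissible} if $a<1$ and $0<p<1$, or if $0<a<1$ and $p=1$. The case $a=0$ is the logarithmic series of \citet{Fisher}, the case $0<a<1$ is the extended negative binomial law of \citet{Engen}, and $p=1$ gives the Sibuya law. One obtains $\TP(\lambda)$ by letting $a\to-\infty$ with $-ap\to\lambda$.

\medskip\noindent\textbf{Regular variation.} A function $f$ is regularly varying with index $\beta$ if $f(xy)/f(y)\to x^\beta$ as $y\to\infty$ for each $x>0$. We use Potter's bounds and Karamata's Abelian and Tauberian theorems as given in \citet[Chapter 1]{BGT}.

\section{Limits of frequency of frequencies distributions}\label{sec:limits}

\subsection{Structure of the model}

Let $v=(v_k)_{k\ge0}$ and $w=(w_j)_{j\ge1}$ be nonnegative sequences. The \emph{Gibbs partition} with these weights \citep[Chapter 1]{Pitman} gives a population of size $n$ the law
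\begin{equation}\label{eq:model}
P_n(N)=\frac{K!\,v_K}{u_n}\prod_{j\ge1}\frac{w_j^{N_j}}{N_j!},\qquad |N|=n,
\end{equation}
where $u_n$ is the normalizing constant. The weights do not depend on $n$. Our only standing assumption on them is that $u_n>0$ for all large $n$. We write $R\in[0,\infty]$ for the radius of convergence of $W(z)=\sum_jw_jz^j$.

The cluster structure of a completely random measure with L\'evy measure $\rho$ and mass parameter $\gamma_0$ \citep[Corollaries 3 and 4]{ZFW} is the case
\begin{equation}\label{eq:crm}
v_k=\frac{\gamma_0^k}{k!},\qquad w_j=\frac1{j!}\int_0^\infty r^je^{-r}\rho(dr).
\end{equation}
An arbitrary prior on $\gamma_0$ changes $v_k$ to $\E[\gamma_0^ke^{-\gamma_0W(1)}]/k!$ and leaves the model in the class \eqref{eq:model}. The class also contains the Pitman--Yor partitions and, for a given cluster size law, the microclustering models of \citet{Zanella} and \citet{BZS}.

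We call the sample sizes $(m_n)$ \emph{steady} if $m_n\to\infty$, $m_n/n\to0$, and
\begin{equation}\label{eq:steady}
\liminf \frac{m_{n'}}{m_n}\ge1\qquad\text{whenever } n\to\infty,\ n'\ge n,\ n'/n\to1.
\end{equation}
Condition \eqref{eq:steady} only excludes abrupt drops. It holds for every nondecreasing sequence and for every regularly varying sequence.

Finally, for $a<1$, we say that $w$ \emph{has discount $a$} if $0<R<\infty$ and
\begin{equation}\label{eq:B}
B(x)=\sum_{j\le x}jw_jR^j\quad\text{is regularly varying with index }1-a.
\end{equation}
This says that $w_jR^j$ behaves like $j^{-1-a}$ on average, up to a slowly varying factor. Individual weights may oscillate or vanish.

\subsection{Properties of the limit}

\begin{thm}[Limit Types]\label{thm:main}
Consider any model \eqref{eq:model} with steady sample sizes. Suppose that $L_n\to\infty$ in probability and that $\hat\pi_n$ converges in distribution to some $\pi$.
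\begin{enumerate}
\item[(i)] The limit $\pi$ is nonrandom.
\item[(ii)] If $\pi_2=0$, then $\pi_i=0$ for all $i\ge2$. If $\pi_2>0$, then $\pi=\TNB(a,p)$ for an admissible pair $(a,p)$, or $\pi=\TP(\lambda)$ for some $\lambda>0$.
\item[(iii)] If $\pi=\TNB(a,p)$, then $w$ has discount $a$.
\end{enumerate}
\end{thm}

In particular, no mass escapes to infinity when $\pi_2>0$. By (iii), the discount is determined by $w$ alone. Changing $v$ or the sample sizes may change $p$ or destroy the limit, but cannot produce a TNB limit with another value of $a$.

The difficulty in the proof is the conditioning on $|N|=n$. The usual way to remove it is a local limit theorem, which is not available here: the generating functions may diverge, and $u_n$ may depend erratically on $n$. We instead average over a window of population sizes in two ways, once with increasing and once with decreasing linear weights. The two averages bound a single exponential tilt of $w$ from opposite sides, which identifies the limit with that tilt. Comparing tilts at different scales then determines its form.

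\begin{cor}[Extrapolation]\label{cor:extra}
Assume the hypotheses of Theorem \ref{thm:main} with $\pi=\TNB(a,p)$. Fix $\xi>0$ and take from the same population a uniform sample of size $m_n'\sim\xi m_n$, which may overlap the first. Let $L_n'$ and $\hat\pi_n'$ be its number of classes and its empirical FoF distribution. Then, in probability,
\[
\hat\pi_n'\to\TNB(a,p_\xi),\qquad \frac{L_n'}{L_n}\to\frac{(1-p_\xi)^{-a}-1}{(1-p)^{-a}-1},\qquad\text{where }p_\xi=\frac{\xi p}{1-p+\xi p}.
\]
The ratio is read as $\log(1-p_\xi)/\log(1-p)$ if $a=0$, and as $\xi^a$ if $p=1$.
\end{cor}

These are the formulas obtained from the gNBP by multiplying its random measure by $\xi$. Their parameters can be estimated consistently from $M_1$, $M_2$ and $M_3$, since $2\pi_2/\pi_1=(1-a)p$ and $3\pi_3/\pi_2=(2-a)p$.

The classification can also be stated without sampling, in terms of the size of the class of a random individual.

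\begin{cor}[Limit Shapes]\label{cor:shape}
Consider any model \eqref{eq:model} and any steady $(m_n)$. If $n^{-1}\sum_jjN_j\delta_{jq_n}$ converges in distribution to a random probability measure on $(0,\infty)$, then the limit is nonrandom and is a gamma law or a point mass.
\end{cor}

The next result shows that neither the list of limits nor condition \eqref{eq:B} can be narrowed, and that \eqref{eq:steady} cannot be omitted. We say that $w$ has \emph{span one} if the differences of the elements of its support have greatest common divisor one. This always holds in \eqref{eq:crm}.

\begin{thm}[Converse]\label{thm:conv}
In each of the following cases there is a model \eqref{eq:model}, with sample sizes $m_n\to\infty$ and $m_n/n\to0$, such that $L_n\to\infty$ and $\hat\pi_n\to\pi$ in probability.
\begin{enumerate}
\item[(i)] $\pi=\TNB(a,p)$ with $(a,p)$ admissible. The sample sizes can be taken steady, and $w$ can be any prescribed sequence with span one and discount $a$.
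\item[(ii)] $\pi=\TP(\lambda)$ with $\lambda>0$. The sample sizes can be taken steady.
\item[(iii)] $\pi$ is any mixture of the laws $\TP(\lambda)$, $\lambda>0$, and \eqref{eq:steady} is not required.
\end{enumerate}
\end{thm}

The sampling fraction must vanish as well. If $v_k=1$ and $w$ is any probability law with span one and finite mean, then \eqref{eq:model} describes a renewal process conditioned to hit $n$. The probability of that event has a positive limit, so for $m_n=n$ the law of large numbers gives $\hat\pi_n\to w$.

\subsection{Related work}

\citet{Kerov} and \citet{GP} derive the weights $\Gamma(j-a)/j!$ from exact sampling consistency. Cluster structures give up that requirement. Theorem \ref{thm:main} shows that the same weights return in the limit, together with a geometric factor $p^j$. The Sibuya limit for Pitman--Yor partitions is classical \citep[Lemma 3.11]{Pitman}; see \citet{MS} for recent refinements. For independent sampling from fixed frequencies, the links between FoF counts and regular variation are studied by \citet{GHP} and \citet{BG}.

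Much is known about \eqref{eq:model} under assumptions on the weights. Gamma limits for polynomially growing weights are proved by \citet{EG} and \citet{EU}, and \citet{Yak} gives sufficient conditions for limit shapes of multiplicative measures. \citet{Stufler} gives a phase diagram for regularly varying weights, which \citet{BS} extend to a boundary case. The closest classification is that of \citet{FX}. They compute the limit shapes for independent Poisson counts, without conditioning on $n$, under monotonicity assumptions on the weights. Theorem \ref{thm:main} and Corollary \ref{cor:shape} concern the conditioned model with arbitrary $v$ and $w$, allow random limits a priori, and obtain regular variation as a conclusion.

Several ingredients of the proofs have known precedents. The functional equation in Appendix \ref{app:types} is a version, for scalings of locally finite measures, of the one by which \citet{BKR} showed that the limit laws of exponential families are of gamma or normal type. Identity \eqref{eq:mecke} is a form of the Mecke formula. The example in Theorem \ref{thm:conv}(iii) follows Doeblin's construction for domains of partial attraction \citep[Section XVII.9]{Feller}. Appendices \ref{app:conv} and \ref{app:crm} use the standard device of comparing a large deviation bound with a lower bound on the probability of the conditioning event. The main new step is Lemma \ref{lem:window}.

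\section{Completely random measure mixed Poisson processes}\label{sec:crm}

In Theorem \ref{thm:conv} the sequence $v$ is chosen to suit $w$. We now fix $v_k=\gamma_0^k/k!$, so that the population FoF vector consists of independent Poisson counts conditioned on $|N|=n$. If $w$ has a discount, define $t_n>0$ by
\begin{equation}\label{eq:saddle}
\gamma_0\sum_{j\ge1}jw_jR^je^{-jt_n}=n .
\end{equation}

\begin{thm}[Domains of Attraction]\label{thm:crm}
Let $v_k=\gamma_0^k/k!$ with $\gamma_0>0$, and let $w$ be arbitrary.
\begin{enumerate}
\item[(i)] Under the hypotheses of Theorem \ref{thm:main}, the limit cannot be $\TNB(a,p)$ with $a>0$.
\item[(ii)] Suppose that $w$ has discount $a<0$, or that it has discount $a=0$ and $B(x)/(x\log^2x)\to\infty$. Let $0<p<1$ and $m_n\sim nt_np/(1-p)$. Then $(m_n)$ is steady, and $L_n\to\infty$ and $\hat\pi_n\to\TNB(a,p)$ in probability.
\end{enumerate}
Consequently, for $a<0$ and $0<p<1$, the law $\TNB(a,p)$ occurs as the limit in Theorem \ref{thm:main} for some steady sample sizes if and only if $w$ has discount $a$.
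\end{thm}

For the weights \eqref{eq:crm} the condition can be read from the L\'evy measure. Indeed
\[
W'(R-s)=\int_0^\infty e^{-sr}\,re^{(R-1)r}\rho(dr),
\]
so two applications of Karamata's theorem show that $w$ has discount $a$ if and only if $R<\infty$ and
\begin{equation}\label{eq:levy}
x\mapsto\int_0^xre^{(R-1)r}\rho(dr)\quad\text{is regularly varying with index }1-a.
\end{equation}
Table \ref{tab} summarizes the results.

\begin{table}[ht]
\centering\small
\caption{Truncated negative binomial limits under steady sampling, for $w$ of span one.}\label{tab}
\medskip
\begin{tabular}{lll}
Discount & Attained for some $v$ & Attained for $v_k=\gamma_0^k/k!$\\
\hline\hline
$0<a<1$ & if and only if \eqref{eq:B} holds & never\\
$a=0$ & if and only if \eqref{eq:B} holds & \eqref{eq:B} is necessary, and suffices if $B(x)/(x\log^2x)\to\infty$\\
$a<0$ & if and only if \eqref{eq:B} holds & if and only if \eqref{eq:B} holds
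\end{tabular}
\end{table}

\section{Illustrations}\label{sec:ill}

\textbf{The generalized negative binomial process.} With parameters $(\gamma_0,a,p_0)$ we have $w_j=\Gamma(j-a)p_0^{j-a}/\{\Gamma(1-a)j!\}$, which has discount $a$ and $R=1/p_0$. For $a<0$,
\[
nt_n\sim(\gamma_0p_0^{-a})^{1/(1-a)}\,n^{-a/(1-a)} .
\]
A sample of about $\xi nt_n$ individuals has the limit $\TNB(a,\xi/(1+\xi))$. For $a=0$ the sample follows the Ewens formula, each $M_i$ is tight, and $\pi=0$. For $0<a<1$ the number of classes is tight \citep[Table 1]{ZFW}. Theorem \ref{thm:crm}(i) shows that no other L\'evy measure produces a limit with positive discount while $\gamma_0$ stays fixed.

\medskip\noindent\textbf{An irregular L\'evy measure.} Let $\rho=\sum_{k\ge1}e^{-k^3}\delta_{k^3}$. Then $R=2$, and $w_j2^j$ is the sum over $k$ of the Poisson probabilities of $j$ with means $2k^3$. This sequence consists of peaks of width of order $k^{3/2}$ at spacings of order $k^2$, so it is far from regularly varying. Nevertheless \eqref{eq:levy} holds with $a=-1/3$. Samples of size asymptotic to a constant times $n^{1/4}$ therefore have $\TNB(-1/3,p)$ limits.

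\medskip\noindent\textbf{Other abundance laws.} The zero truncated Poisson--lognormal law is a mixture of the laws $\TP(\lambda)$, as is a mixture of two distinct TNB laws. The mixing measure is identifiable (Appendix \ref{app:pre}), so neither is in the list of Theorem \ref{thm:main}. They may fit a given data set, but they are not limits of any fixed model \eqref{eq:model} under steady sampling.

\section{Conclusions}\label{sec:con}

For Gibbs partitions with fixed weights, sampled steadily with a diverging number of observed classes, the nondegenerate limits of the empirical FoF distribution are exactly the truncated negative binomial and truncated Poisson laws. This gives a reason beyond tractability for modeling a small fraction of a large population with the gNBP. With a fixed mass parameter the domain of attraction is known exactly for every negative discount. For the logarithmic series a gap remains between our necessary and sufficient conditions. We have not characterized the domain of the truncated Poisson law, nor the sequences $v$ that give a limit for a prescribed $w$.

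\appendix
\numberwithin{equation}{section}

\section{From the sample to the population}\label{app:pre}

Let $\Pm$ be the compact metrizable space of probability measures on $[0,\infty]$ with the weak topology. For $q>0$ put
\[
\ell_q(N)=\sum_jN_j(1-e^{-jq}),\qquad \sigma_q(N)=\frac1{\ell_q(N)}\sum_jN_j(1-e^{-jq})\,\delta_{jq}\in\Pm,
\]
with $\sigma_q(0)=\delta_0$. The functions $\psi_i(x)=x^i/\{i!(e^x-1)\}$, $i\ge1$, extend continuously to $[0,\infty]$. Define $\Psi(\sigma)=(\int\psi_i\,d\sigma)_{i\ge1}$.

The map $\Psi$ is continuous. It is also injective. The numbers $i!\int\psi_i\,d\sigma$ are the moments of the measure $x(e^x-1)^{-1}\sigma(dx)$ on $[0,\infty)$, which has an exponential moment. They determine $\sigma$ on $[0,\infty)$, and hence also $\sigma(\{\infty\})$. Thus $\Psi$ is a homeomorphism onto its compact image.

For admissible $(a,p)$ let $c=(1-p)/p$, and let $\sigma^{a,c}\in\Pm$ have density proportional to $(1-e^{-x})x^{-1-a}e^{-cx}$ on $(0,\infty)$. Direct integration gives
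\begin{equation}\label{eq:dictionary}
\Psi(\sigma^{a,c})=\TNB(a,p),\qquad\Psi(\delta_\lambda)=\TP(\lambda).
\end{equation}
Below, $C$ denotes a positive constant whose value may change.

\begin{lem}\label{lem:sample}
Let $m_n\to\infty$ and $q_n\to0$. Then $L_n\to\infty$ in probability if and only if $\ell_{q_n}(N)\to\infty$ in probability. In that case $L_n/\ell_{q_n}(N)\to1$ and $\hat\pi_n-\Psi(\sigma_{q_n}(N))\to0$ coordinatewise, in probability.
\end{lem}

\begin{proof}
Write $q=q_n$. Let $Y$ be the number of sampled members of a class of size $j$. We claim that for each $i\ge1$, uniformly in $1\le j\le n$,
\begin{equation}\label{eq:hyper}
\frac{P(Y\ge1)}{1-e^{-jq}}\to1,\qquad\frac{P(Y=i)}{1-e^{-jq}}-\psi_i(jq)\to0 .
\end{equation}
It suffices to consider sequences with $jq\to x\in[0,\infty]$. The $r$th factorial moment of $Y$ is $(j)_r(m_n)_r/(n)_r$, in falling factorial notation. If $x=0$, use $jq-(jq)^2\le P(Y=1)\le P(Y\ge1)\le jq$. If $0<x<\infty$, the factorial moments tend to $x^r$, so $Y$ is asymptotically Poisson. If $x=\infty$, then $\operatorname{Var}Y\le\E Y\to\infty$, so $Y\to\infty$ in probability. This proves \eqref{eq:hyper}.

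Given the population, the sample counts of the classes are multivariate hypergeometric and hence negatively associated \citep{JP}. The number of classes with at least $i$ sampled members therefore has conditional variance at most its conditional mean. By \eqref{eq:hyper},
\[
\E[L_n\mid N]=\ell_q\{1+o(1)\},\qquad \E[M_i\mid N]=\ell_q\Big\{\int\psi_i\,d\sigma_q+o(1)\Big\},
\]
uniformly in $N$, and both conditional variances are $O(\ell_q)$. The inequalities of Markov and Chebyshev finish the proof.
\end{proof}

Replacing $w_j$ by $w_jz^j$ for a constant $z>0$ does not change \eqref{eq:model}. Whenever $0<R<\infty$ we may therefore assume that $R=1$.

\begin{lem}\label{lem:tilt}
Let $w$ have discount $a$ and $R=1$. Let $q\to0$ and $t\ge0$ with $t/q\to c$, where $c>0$, or $c=0$ and $a>0$. Then, weakly as finite measures on $[0,\infty]$,
\begin{equation}\label{eq:tilt}
\frac1{qB(1/q)}\sum_jw_je^{-jt}(1-e^{-jq})\,\delta_{jq}\ \to\ (1-a)(1-e^{-x})x^{-1-a}e^{-cx}\,dx .
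\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:B}, $B(1/q)^{-1}\sum_jjw_j\delta_{jq}\to(1-a)x^{-a}dx$ vaguely on $[0,\infty)$. Multiplying by $e^{-xt/q}(1-e^{-x})/x$ gives vague convergence in \eqref{eq:tilt}. Fix $\delta>0$, with $\delta<a$ if $c=0$. For $y\ge1$ and small $q$, Potter's bound shows that the left side gives $(y,2y]$ mass at most
\[
e^{-yt/q}\,\frac{B(2y/q)}{yB(1/q)}\le Cy^{\delta-a}e^{-cy/2}.
\]
This is summable over $y=1,2,4,\ldots$, so no mass escapes to infinity.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and its corollaries}\label{app:main}

Assume the hypotheses of Theorem \ref{thm:main}. By Lemma \ref{lem:sample} and the properties of $\Psi$, under $P_n$,
\begin{equation}\label{eq:H}
\ell_{q_n}(N)\to\infty\ \text{in probability},\qquad\sigma_{q_n}(N)\to\Sigma\ \text{in distribution},
\end{equation}
where $\Sigma$ is a random element of $\Pm$ and $\pi=\Psi(\Sigma)$.

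Let $\Ac=\{n:q_n\ge q_k\text{ for all }k\ge n\}$, which is infinite because $q_n\to0$. By \eqref{eq:steady},
\begin{equation}\label{eq:flat}
q_k/q_n\to1\qquad\text{if } n\in\Ac,\ n\to\infty,\ k\ge n,\ k/n\to1 .
\end{equation}
If $n^+$ is the successor of $n$ in $\Ac$, then $q_{n^+}=\max_{k>n}q_k$ lies between $q_{n+1}$ and $q_n$. Hence $q_n$ decreases to zero along $\Ac$, with consecutive ratios tending to one. In Sections \ref{app:window}--\ref{app:escape}, the indices $n$, $n'$ and $n_r$ belong to $\Ac$.

\subsection{Averaging over a window of population sizes}\label{app:window}

\begin{lem}\label{lem:window}
The measure $\Sigma$ is almost surely equal to a constant $\sigma\in\Pm$. Moreover there are $z_n>0$ and $J_n$, with $J_nq_n\to\infty$, such that the probability measures
\[
\mu_n\ \propto\ \sum_{j\le J_n}w_jz_n^j(1-e^{-jq_n})\,\delta_{jq_n}
\]
converge to $\sigma$ in $\Pm$ and satisfy $\mu_n([0,J_nq_n/4])\to1$.
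\end{lem}

\begin{proof}
\emph{Step 1: the window.} By \eqref{eq:H} we can choose $\kappa=\kappa_n\to\infty$ so slowly that $\kappa^3\le m_n$ and $\inf_{k\ge n}P_k(\ell_{q_k}\ge\kappa^3)\to1$. Put
\[
q=q_n,\qquad T=\lceil n/\kappa\rceil,\qquad J=J_n=n/\kappa^2,\qquad I=\{n,\ldots,n+T\}.
\]
Then $Jq\ge\kappa\to\infty$. For $k\in I$ and every $j$, concavity gives
\[
1\le\frac{1-e^{-jq}}{1-e^{-jq_k}}\le\frac q{q_k},
\]
and $q/q_k\to1$ uniformly in $k\in I$ by \eqref{eq:flat}. Hence, uniformly in $k\in I$, we have $P_k(\ell_q\ge\kappa^3)\to1$, and $\sigma_q\to\Sigma$ in distribution under $P_k$. A population of size $k\le2n$ has at most $8\kappa^2$ classes larger than $J/4$. Therefore
\begin{equation}\label{eq:fewlarge}
\max_{k\in I}\E_k\,\sigma_q\big((Jq/4,\infty]\big)\to0 .
\end{equation}

Define functions on the integers by
\[
G_+(k)=\frac{k-n}T\,1_I(k),\qquad G_-(k)=\frac{n+T-k}T\,1_I(k).
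\]
As $z$ runs over $(0,\infty)$, the mean of the law proportional to $u_kz^k$ on $I$ runs over $(n,n+T)$. Choose $z=z_n$ so that this mean is $n+T/2$. Then
\[
\sum_ku_kz^kG_+(k)=\sum_ku_kz^kG_-(k)=:Z .
\]
This defines $\mu_n$.

\emph{Step 2: removing one class.} Fix a continuous $\Phi:\Pm\to[1,2]$ and put $F(N)=\Phi(\sigma_q(N))/\{1+\ell_q(N)\}$. Let $N-e_j$ be the population with one class of size $j$ removed. From \eqref{eq:model},
\begin{equation}\label{eq:mecke}
\E_k[N_jF(N-e_j)]=\frac{w_j\,d_{k-j}}{u_k},\qquad
d_y=\sum_{|N|=y}F(N)\,(K+1)!\,v_{K+1}\prod_i\frac{w_i^{N_i}}{N_i!},
\end{equation}
with $d_y=0$ for $y<0$. All we use about $(d_y)$ is that it is nonnegative and does not depend on $j$ or $k$. Write $\hat w_j=w_j(1-e^{-jq})$ and define
\[
\chi_k=\sum_{j\le J}\frac{\hat w_jd_{k-j}}{u_k}\,\delta_{jq}
=\E_k\sum_{j\le J}N_j(1-e^{-jq})F(N-e_j)\,\delta_{jq}.
\]
Removing a class lowers $\ell_q$ by at most one and changes $\sigma_q$ by at most $1/\ell_q$ in total variation. Thus $\ell_q(N)F(N-e_j)\le2$ whenever $N_j\ge1$. Since $\Phi$ is uniformly continuous, this quantity equals $\Phi(\sigma_q(N))+o(1)$ uniformly on $\{\ell_q\ge\kappa^3\}$. With Step 1, it follows that $\chi_k$ has mass at most $2$ and that, uniformly in $k\in I$,
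\begin{equation}\label{eq:chi}
\chi_k\to\E[\Phi(\Sigma)\Sigma]\ \text{weakly on }[0,\infty],\qquad\chi_k\big((Jq/4,\infty]\big)\to0 .
\end{equation}

\emph{Step 3: two averages.} Put $D_\pm(j)=Z^{-1}\sum_yd_yz^yG_\pm(y+j)$. The measures
\[
\chi^\pm:=\sum_{k\in I}\frac{u_kz^kG_\pm(k)}Z\,\chi_k=\sum_{j\le J}\hat w_jz^jD_\pm(j)\,\delta_{jq}
\]
are convex combinations of the $\chi_k$. They therefore have mass at most $2$ and satisfy \eqref{eq:chi}.

For all integers $k$ and $s\ge0$,
\[
G_-(k+s)\ge G_-(k)-\frac sT\,1_I(k),\qquad G_+(k-s)\ge G_+(k)-\frac sT\,1_I(k).
\]
Indeed, equality holds if both arguments lie in $I$, and otherwise the right side is at most zero. Since $1_I=G_++G_-$ and $J/T\le1/\kappa$, we obtain for $1\le j<j'\le J$
\begin{align*}
D_-(j')&\ge D_-(j)-\kappa^{-1}\{D_+(j)+D_-(j)\},\\
D_+(j)&\ge D_+(j')-\kappa^{-1}\{D_+(j')+D_-(j')\}.
\end{align*}
Let $A=[0,x]$ with $x<\infty$. Multiply both inequalities by $\hat w_jz^j\,\hat w_{j'}z^{j'}/\sum_{i\le J}\hat w_iz^i$, and sum over $jq\in A$ and $j'q\notin A$. This gives
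\[
\mu_n(A)\chi^-(A^c)\ge\mu_n(A^c)\chi^-(A)-4/\kappa,\qquad
\mu_n(A^c)\chi^+(A)\ge\mu_n(A)\chi^+(A^c)-4/\kappa .
\]
Add $\mu_n(A)\chi^-(A)$ to both sides of the first and $\mu_n(A)\chi^+(A)$ to both sides of the second. We find, for every $x$,
\[
\frac{\chi^-([0,x])-4/\kappa}{\chi^-([0,\infty])}\le\mu_n([0,x])\le\frac{\chi^+([0,x])+4/\kappa}{\chi^+([0,\infty])}.
\]
By \eqref{eq:chi}, $\mu_n([0,Jq/4])\to1$ and $\mu_n\to\E[\Phi(\Sigma)\Sigma]/\E\Phi(\Sigma)$ in $\Pm$.

\emph{Step 4: the limit is constant.} The measures $\mu_n$ do not depend on $\Phi$. Comparing with $\Phi=1$ gives $\E[\Phi(\Sigma)\Sigma]=\E\Phi(\Sigma)\,\E\Sigma$. For a continuous $f:[0,\infty]\to[0,1]$, take $\Phi(\Sigma)=1+\int f\,d\Sigma$ and integrate $f$ against both sides. This shows that $\int f\,d\Sigma$ has variance zero. Using a countable dense set of such $f$, we conclude that $\Sigma$ is almost surely constant.
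\end{proof}

This proves part (i) of Theorem \ref{thm:main}. If $\pi_2=0$, then $\sigma((0,\infty))=0$, and so $\pi_i=0$ for all $i\ge2$. From now on assume that $\pi_2>0$, that is, $\sigma((0,\infty))>0$.

\subsection{Comparing scales}\label{app:types}

Write $z_n=e^{-\theta_n}$, and define $g_n>0$ by $\mu_n(\{jq_n\})=(g_n/q_n)\,w_je^{-j\theta_n}(1-e^{-jq_n})$ for $j\le J_n$. Since $J_nq_n\to\infty$, Lemma \ref{lem:window} gives
\begin{equation}\label{eq:nu}
\nu_n:=g_n\sum_{j\ge1}jw_je^{-j\theta_n}\delta_{jq_n}\ \to\ \nu(dx):=\frac x{1-e^{-x}}\,\sigma(dx)\qquad\text{vaguely on }[0,\infty).
\end{equation}
For each $h>0$ there are sequences $n,n'\to\infty$ with $q_{n'}/q_n\to h$. Let $\nu^h$ be the image of $\nu$ under $x\mapsto x/h$. Taking the image of $\nu_{n'}$ under $x\mapsto xq_n/q_{n'}$, we see that along any such sequences
\begin{equation}\label{eq:compare}
\frac{g_{n'}}{g_n}\,e^{sx}\,\nu_n(dx)\to\nu^h(dx)\ \text{ vaguely},\qquad\text{where } s=\frac{\theta_n-\theta_{n'}}{q_n}.
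\end{equation}

\begin{lem}\label{lem:types}
Suppose that $\nu$ is not concentrated at one point. Then $\nu(dx)\propto x^{-a}e^{-cx}dx$, where $a<1$, and $c>0$ or $c=0<a$. Moreover $w$ has discount $a$, the sequence $g_nB(1/q_n)$ has a finite positive limit, and $\theta_n=-\log R+cq_n+o(q_n)$.
\end{lem}

\begin{proof}
Let $x_1<x_2$ be in the support of $\nu$. Let $U$ be an open interval around $1$ such that $x_1/h<x_2$ and $x_1<x_2/h$ for $h\in U$. Fix $h\in U$.

We first show that $s$ stays bounded in \eqref{eq:compare}. Take bounded neighborhoods $A_1$ of $x_1/h$ and $A_2$ of $x_2$, open in $[0,\infty)$, with $\sup A_1<\inf A_2$. The ratio $\nu_n(A_1)/\nu_n(A_2)$ is bounded. If $s\to+\infty$ along a subsequence, the corresponding ratio for the left side of \eqref{eq:compare} tends to zero. This is impossible, because $\nu^h(A_1)>0$ and $\nu^h$ is locally finite. The points $x_1<x_2/h$ exclude $s\to-\infty$ in the same way.

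Since $\nu$ and $\nu^h$ are nonzero, $g_{n'}/g_n$ is then bounded away from zero and infinity. Passing to a subsequence gives
\begin{equation}\label{eq:fe}
\nu^h(dx)=C(h)\,e^{s(h)x}\,\nu(dx).
\end{equation}
As $\nu$ has two support points, \eqref{eq:fe} determines $s(h)$. Hence $s\to s(h)$ along all sequences with $q_{n'}/q_n\to h$.

Apply \eqref{eq:fe} for $h$ and then for $h'$, and also in the other order. This gives $h's(h)+s(h')=hs(h')+s(h)$. Therefore $s(h)=c(1-h)$ for a real constant $c$. Put $H(x)=\int_{[0,x]}e^{cy}\nu(dy)$. Equation \eqref{eq:fe} now reads $H(hx)=C(h)H(x)$ for $x>0$ and $h\in U$. By iteration such a relation holds for every $h>0$. Since $H$ is nondecreasing and not identically zero, $H(x)=H(1)x^{\beta}$ for $x>0$, with $H(1)>0$ and $\beta\ge0$. The value $\beta=0$ would make $\nu$ concentrated at $0$. Thus $\nu$ has the stated form with $a=1-\beta<1$. The finiteness of $\sigma$ forces $c>0$ or $c=0<a$.

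Next put $\tau_n=\theta_n-cq_n$. We have shown that $\tau_n-\tau_{n'}=o(q_n)$ whenever $n,n'\to\infty$ with $q_{n'}/q_n$ in a compact subset of $U$. Fix $h\in U$ with $h<1$, and choose $n_r\to\infty$ with $q_{n_r}\sim h^r$. Then $\tau_{n_r}-\tau_{n_{r+1}}=o(h^r)$, so $\tau_{n_r}=\tau+o(h^r)$ for some real $\tau$. Comparing a general $n$ with the $n_r$ for which $h^r\le q_n<h^{r-1}$ gives $\tau_n=\tau+o(q_n)$.

Multiplying \eqref{eq:nu} by $e^{x(\theta_n-\tau)/q_n}\to e^{cx}$, we obtain
\[
g_n\sum_{j\le x/q_n}jw_je^{-j\tau}\to H(1)x^{1-a},\qquad x>0 .
\]
The partial sums are monotone, and consecutive ratios of the $q_n$ tend to one. It follows that $\sum_{j\le y}jw_je^{-j\tau}$ is regularly varying in $y$ with index $1-a$. It is in particular unbounded and of polynomial growth, so $R=e^{-\tau}$. All the claims follow.
\end{proof}

\subsection{No mass escapes}\label{app:escape}

In view of \eqref{eq:dictionary} and Lemma \ref{lem:types}, parts (ii) and (iii) of Theorem \ref{thm:main} follow once we show that $\sigma(\{\infty\})=0$. It suffices to prove that
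\begin{equation}\label{eq:tight}
\lim_{x\to\infty}\limsup_n\mu_n((x,\infty])=0 .
\end{equation}

\emph{Case 1: $\nu$ is not concentrated at one point.} Normalize so that $R=1$, and hence $\theta_n/q_n\to c$. If $c>0$, then $\mu_n$ is at most a constant times the left side of \eqref{eq:tilt} with $t=\theta_n$, and \eqref{eq:tight} follows.

If $c=0$, put $\eta=\max(-\theta_n,0)$ and $J=J_n$. The part of $\mu_n$ with $j\eta\le1$ is at most a constant times the left side of \eqref{eq:tilt} with $t=0$, so it satisfies \eqref{eq:tight}. The part with $j>J/4$ tends to zero by Lemma \ref{lem:window}. If any terms remain, then $\eta=-\theta_n>0$. Since $B(J)\le C\{B(J)-B(J/2)\}$,
\[
\sum_{1/\eta<j\le J/4}w_je^{j\eta}\le\eta B(J)e^{\eta J/4}
\le C\eta Je^{\eta J/4}\sum_{J/2<j\le J}w_j
\le C\sum_{J/2<j\le J}w_je^{j\eta}.
\]
As $1-e^{-jq_n}\to1$ uniformly for $j>J/2$, the remaining part of $\mu_n$ has mass at most $C\mu_n((Jq_n/4,\infty])$, which tends to zero.

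\emph{Case 2: $\nu$ is concentrated at a point $\lambda$, necessarily positive.} Take $h=1/2$ in \eqref{eq:compare}. The measure $\nu^h$ is concentrated at $2\lambda$. A tilt with $s\le0$ cannot increase the ratio of the mass near $2\lambda$ to the mass near $\lambda$, and for $\nu_n$ this ratio tends to zero. So $s>0$ eventually.

Let $n_0=n$, and let $n_{r+1}$ be the first index in $\Ac$ with $q_{n_{r+1}}\le q_{n_r}/2$. As $n\to\infty$, $q_{n_{r+1}}/q_{n_r}\to1/2$ uniformly in $r$. Thus, for large $n$, we have $\theta_{n_r}\le\theta_n$ for all $r$. Put $y_r=3\lambda/(2q_{n_r})$. By \eqref{eq:nu} there are $\epsilon_n\to0$ such that, for all $r\ge0$,
\[
\sum_{y_r<j\le y_{r+1}}jw_je^{-j\theta}\le\epsilon_n\sum_{j\le y_r}jw_je^{-j\theta}
\]
holds with $\theta=\theta_{n_r}$. It then also holds with the larger value $\theta=\theta_n$. By induction, $\nu_n((q_ny_r,q_ny_{r+1}])\le C\epsilon_n(1+\epsilon_n)^r$. Finally $\mu_n(dx)\le x^{-1}\nu_n(dx)$ and $q_ny_r\ge2^r\lambda$, so
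\[
\mu_n((3\lambda/2,\infty])\le C\epsilon_n\sum_{r\ge0}\Big(\frac{1+\epsilon_n}2\Big)^r\to0 .
\]

Hence $\sigma=\sigma^{a,c}$ in Case 1 and $\sigma=\delta_\lambda$ in Case 2. Since $\Psi$ is injective, $\pi$ determines the case and the parameters. This completes the proof of Theorem \ref{thm:main}. \qed

\subsection{The corollaries}

\begin{proof}[Proof of Corollary \ref{cor:extra}]
We have $\sigma_{q_n}(N)\to\sigma^{a,c}$ in probability. Let $q_n'=m_n'/n=\xi_nq_n$, so that $\xi_n\to\xi$. The functions $f_n(x)=(1-e^{-\xi_nx})/(1-e^{-x})$ are continuous on $[0,\infty]$ and converge uniformly to a positive limit. Therefore
\[
\frac{\ell_{q_n'}}{\ell_{q_n}}=\int f_n\,d\sigma_{q_n}\to\frac{(c+\xi)^a-c^a}{(c+1)^a-c^a},
\]
with the usual logarithmic form at $a=0$. This is the stated ratio. The measure $\sigma_{q_n'}$ is the normalized image of $f_n\sigma_{q_n}$ under $x\mapsto\xi_nx$, so it converges to $\sigma^{a,c/\xi}$. Since $1/(1+c/\xi)=p_\xi$, Lemma \ref{lem:sample}, applied to each sample, gives the result.
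\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:shape}]
Call the measures $\Lambda_n$ and their limit $\Lambda$. We have
\[
\ell_{q_n}\,\sigma_{q_n}(dx)=m_n\,x^{-1}(1-e^{-x})\,\Lambda_n(dx),
\]
and $x^{-1}(1-e^{-x})$ is positive, bounded and continuous on $(0,\infty)$. Hence \eqref{eq:H} holds, with $\Sigma(dx)\propto x^{-1}(1-e^{-x})\Lambda(dx)$ carried by $(0,\infty)$. By the proof above, $\Sigma$ is a constant equal to $\sigma^{a,c}$ or $\delta_\lambda$. So $\Lambda(dx)\propto x^{-a}e^{-cx}dx$ or $\Lambda=\delta_\lambda$. In the first case $c>0$, because $\Lambda$ is finite.
\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

For $0<\zeta<R$, let $\mu_{\zeta,q}\in\Pm$ be proportional to $\sum_jw_j\zeta^j(1-e^{-jq})\delta_{jq}$.

\begin{lem}\label{lem:real}
Let $w$ have span one, let $0<\zeta_1<\zeta_2<\cdots<R$, and let $\epsilon_r\in(0,1)$ tend to zero. There are weights $v$, sample sizes $m_n\to\infty$, a nondecreasing sequence $r(n)\to\infty$ with $r(2n)\le r(n)+1$, and $\zeta(n)\in[\zeta_{r(n)},\zeta_{r(n)+1}]$ with the following properties. We have $q_n\sim\epsilon_{r(n)}$, and in probability $\ell_{q_n}(N)\to\infty$ and $\sigma_{q_n}(N)-\mu_{\zeta(n),q_n}\to0$ in total variation.
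\end{lem}

\begin{proof}
Under $Q_\zeta$, let $X_1,X_2,\ldots$ be independent with law $w_j\zeta^j/W(\zeta)$, and let $S_l$ be their partial sums. Their mean $b(\zeta)$ is continuous and increasing in $\zeta$. Let $0=k_0<k_1<\cdots$ be integers with $k_{r+1}\ge2k_r$, to be chosen. Put $v_0=1$ and
\[
v_l=v_{l-1}/W(\zeta_r)\qquad\text{for }k_{r-1}<l\le k_r .
\]
Set $r(n)=r$ when $k_rb(\zeta_r)\le n<k_{r+1}b(\zeta_{r+1})$. The endpoints at least double at each stage, so $r(2n)\le r(n)+1$.

Let $r=r(n)$. If $n\le k_rb(\zeta_{r+1})$, take $k=k_r$ and choose $\zeta\in[\zeta_r,\zeta_{r+1}]$ with $kb(\zeta)=n$. Otherwise take $\zeta=\zeta_{r+1}$ and $k=\lfloor n/b(\zeta)\rfloor\in[k_r,k_{r+1}]$. Put $\zeta(n)=\zeta$. In both cases $0\le n-kb(\zeta)\le b(\zeta)$, and $l\mapsto v_lW(\zeta)^l$ is maximal at $l=k$.

Under $P_n$, the probability that the class sizes, in random order, are $(j_1,\ldots,j_l)$ is proportional to $v_lW(\zeta)^lQ_\zeta(X_1=j_1,\ldots,X_l=j_l)$, for sequences with sum $n$. Therefore, for any event $E$,
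\begin{equation}\label{eq:ratio}
P_n(E)\le\frac{\sum_lQ_\zeta\big(S_l=n,\ (X_1,\ldots,X_l)\in E\big)}{Q_\zeta(S_k=n)} .
\end{equation}
Let $E$ be the event that $K\le k/2$, or that the empirical law of the class sizes is farther than $\epsilon_r^2$ in total variation from the law of $X_1$.

The terms with $l\le k/2$ contribute at most $Q_\zeta(S_{\lfloor k/2\rfloor}\ge n)$ to the numerator, which is exponentially small in $k$ by Chernoff's bound. Each other term is exponentially small in $l$, by truncation to finitely many sizes and Hoeffding's inequality. For large $k$, the local central limit theorem bounds the denominator below by a constant times $k^{-1/2}$. These estimates are uniform over the compact interval $[\zeta_r,\zeta_{r+1}]$, and their constants do not depend on $v$. We can therefore choose $k_r\ge\epsilon_r^{-2}$ so large that the denominator is positive and $P_n(E)\le1/r$ whenever $r(n)=r$.

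Take $m_n=\lceil n\epsilon_{r(n)}\rceil$. Since $n\ge k_r\ge\epsilon_r^{-2}$, we have $m_n\to\infty$ and $q_n\sim\epsilon_r$. Outside $E$, we have $\ell_{q_n}\ge(1-e^{-q_n})k_r/2\to\infty$. There the distance between $\sigma_{q_n}(N)$ and $\mu_{\zeta,q_n}$ is $O(\epsilon_r^2/q_n)$, which tends to zero.
\end{proof}

If $\epsilon_{r+1}/\epsilon_r\to1$, the sample sizes in Lemma \ref{lem:real} are steady, because $r(2n)\le r(n)+1$. By Lemma \ref{lem:sample} and \eqref{eq:dictionary}, it remains in each case to find the limit of $\mu_{\zeta(n),q_n}$.

(i) Normalize so that $R=1$, and take $\zeta_r=e^{-1/r}$. With $c=(1-p)/p$, take $\epsilon_r=1/(1+cr)$ if $p<1$, and $\epsilon_r=(1+r)^{-1/2}$ if $p=1$. Then $-\log\zeta(n)/q_n\to c$, and Lemma \ref{lem:tilt} gives the limit $\sigma^{a,c}$. Sequences with span one and discount $a$ exist, for example $w_j=j^{-1-a}$.

(ii) Take $w_j=1/j!$, $\zeta_r=r$ and $\epsilon_r=\lambda/(\lambda+r)$. Then $X_1$ has law $\TP(\zeta(n))$, so $q_nX_1\to\lambda$ in probability. The limit is $\delta_\lambda$.

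(iii) Let $\pi=\Psi(\sigma)$ with $\sigma$ carried by $(0,\infty)$, and put $\epsilon_r=4^{-r^2}$. Let $w^{(r)}$ be the image of $1_{[1/r,r]}(x)(1-e^{-x})^{-1}\sigma(dx)$ under $x\mapsto\lceil x/\epsilon_r\rceil$. It has mass at most $2r$ and is carried by $[1,2r/\epsilon_r]$. Set
\[
w=\delta_1+\delta_2+\sum_{r\ge1}2^{-r^2}w^{(r)},\qquad\zeta_r=\exp(-\epsilon_r^2).
\]
Then $w$ is summable and has span one. Consider $2^{r^2}\sum_jw_j\zeta^j(1-e^{-jq})\delta_{jq}$ with $q\sim\epsilon_r$ and $\zeta\in[\zeta_r,1)$. The contribution of $w^{(r)}$ tends to $\sigma$. The contributions of $w^{(s)}$, $s>r$, have total mass at most $\sum_{s>r}2s\,2^{r^2-s^2}$, which tends to zero. Using $1-e^{-jq}\le jq$, the other contributions have total mass $O(2^{-r^2}+\sum_{s<r}s^22^{s^2-r^2})$, which also tends to zero. The limit is therefore $\sigma$. \qed

\section{Proof of Theorem \ref{thm:crm}}\label{app:crm}

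In both parts $w$ has a discount; in part (i) this follows from Theorem \ref{thm:main}(iii) if the limit is a TNB law. We absorb $\gamma_0$ into $w$ and normalize so that $R=1$. For $t\ge0$ with $W(e^{-t})<\infty$, let $Q^t$ make the $N_j$ independent Poisson variables with means $w_je^{-jt}$. Then $P_n$ is $Q^t$ conditioned on $|N|=n$.

\medskip\noindent\emph{Part (i).} Suppose that $w$ has discount $a\in(0,1)$. Summing over dyadic blocks shows that $W(1)<\infty$, and that $\bar F(x)=\sum_{j>x}w_j/W(1)$ is of exact order $B(x)/x$. Hence $\bar F(x/k)\le Ck\bar F(x)$ for all $k\ge1$ and all large $x$. Under $Q^0$ the number $K$ is Poisson, and given $K$ the class sizes are independent with tail $\bar F$. Thus
\[
Q^0\big(K>k_0\ \big|\ |N|>x\big)\le\frac{\sum_{k>k_0}Q^0(K=k)\,k\bar F(x/k)}{Q^0(K=1)\,\bar F(x)}\le C\sum_{k>k_0}k^2Q^0(K=k).
\]
The right side is less than $1/2$ for a suitable $k_0$. The left side is an average of $P_n(K>k_0)$ over $n>x$. So $K$ does not tend to infinity in probability under $P_n$. This contradicts $K\ge L_n\to\infty$.

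\medskip\noindent\emph{Part (ii).} Write $t=t_n$, $q=q_n$ and $\kappa=nt$, so that $t/q\to c=(1-p)/p$. By \eqref{eq:saddle} and Karamata's theorem, $n\sim\Gamma(2-a)B(1/t)$. Hence $t_n$ is regularly varying with index $-1/(1-a)$, and $\kappa$ is of the same order as $tB(1/t)$ and $qB(1/q)$. The assumptions give
\begin{equation}\label{eq:kappa}
\kappa/\log^2n\to\infty .
\end{equation}
In particular $(m_n)$ is regularly varying and steady.

For a continuous $f:[0,\infty]\to[0,1]$, put $Y_f=\sum_jN_j(1-e^{-jq})f(jq)$. By Lemma \ref{lem:tilt}, the mean of $Y_f$ under $Q^t$, divided by $qB(1/q)$, tends to $C_0\int f\,d\sigma^{a,c}$, where $C_0>0$ does not depend on $f$. The variable $Y_f$ is compound Poisson with jumps in $[0,1]$ and mean $O(\kappa)$. By Bernstein's inequality, for each $\epsilon>0$ there is $\delta>0$ such that $Y_f$ differs from its mean by more than $\epsilon\kappa$ with probability at most $2e^{-\delta\kappa}$. We shall show that
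\begin{equation}\label{eq:local}
Q^t(|N|=n)\ge e^{-o(\kappa)} .
\end{equation}
It follows that under $P_n$ we have $\ell_q=Y_1\to\infty$ and $\int f\,d\sigma_q=Y_f/Y_1\to\int f\,d\sigma^{a,c}$ in probability. Lemma \ref{lem:sample} then gives (ii).

To prove \eqref{eq:local}, let $\phi_y=Q^t(|N|=y)$. The compound Poisson recursion $y\phi_y=\sum_jjw_je^{-jt}\phi_{y-j}$ implies
\begin{equation}\label{eq:step}
\phi_{y+j}\ge\frac{jw_j}{en}\,\phi_y\qquad\text{if } j\le1/t\text{ and }y+j\le n .
\end{equation}
Choose an integer $x_0\ge2$ such that $u_y>0$ for all $y\ge x_0$, and $B(x)-B(x/2)\ge1$ for all $x\ge x_0$. For each $x\ge x_0$ there is then a $j\in(x/2,x]$ with $jw_j\ge1/x$.

Under $Q^t$, the variable $|N|$ has mean $n$. By Karamata's theorem its second and third cumulants are of exact orders $\kappa/t^2$ and $\kappa/t^3$. Lyapunov's ratio is thus $O(\kappa^{-1/2})$, and $|N|$ is asymptotically normal. The interval $[n-\sqrt\kappa/t,\ n-x_0]$ therefore has probability bounded away from zero. It contains an integer $y$ with $\phi_y\ge1/(Cn)$.

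Starting from this $y$, we close the gap $\Delta=n-y$ in steps. While $\Delta\ge2x_0$, put $x=\min(\Delta/2,1/t)$, and increase $y$ by some $j\in(x/2,x]$ with $jw_j\ge1/x\ge1/n$. Each step reduces $\Delta$ by at least $\min(\Delta/4,1/(2t))$ and leaves $\Delta\ge x_0$. After $O(\sqrt\kappa+\log n)$ steps we have $x_0\le\Delta<2x_0$. Since $u_\Delta>0$, this last gap is a sum of fewer than $2x_0$ elements of the support of $w$, each less than $2x_0$, and we add these one at a time. By \eqref{eq:step}, every step loses a factor of at most $Cn^2$. Hence
\[
\phi_n\ge\exp\{-C(\sqrt\kappa+\log n)\log n\},
\]
which is $e^{-o(\kappa)}$ by \eqref{eq:kappa}. This proves \eqref{eq:local} and part (ii). The final assertion of the theorem combines part (ii) with Theorem \ref{thm:main}(iii). \qed

\end{document}
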